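# Aggregating the Representation Less Often Provably Improves Generalization in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Gholami and Seferoglu (2025) observed that, on non-iid data, averaging the representation extractor α times less often than the head improves test accuracy. This paper proves that the effect exists and identifies a mechanism for it. We first show that, in any network with a rescaling symmetry, the consensus distance removed by averaging accumulates in the relative scale of the layers. For smooth losses and small learning rates, this makes every bounded fixed point at which clients disagree unstable. We then determine the long-run behavior in the linear representation model and find a phase transition in α. Below a threshold, the representation converges to a subspace determined by the clients' disagreement. For almost every instance, the excess population risk then stays above a constant, however small the learning rate η is. Above a threshold, the limiting excess risk is $O(\eta^4)$. For a one-dimensional representation the two thresholds coincide and are given by the ratio of the two layers' consensus distances. As a consequence, there are instances where FedAvg with any number $\tau\ge2$ of local steps ends essentially no better than a random representation, while skipping most aggregations of the representation makes it essentially optimal.

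## 1 Introduction

In federated learning, clients take several local steps between aggregations in order to save communication (McMahan et al., 2017). With heterogeneous data the local models drift apart, by an amount called the consensus distance. Standard theory treats this drift as an error that can be reduced by aggregating more often or by lowering the learning rate.

The FedALS algorithm of Gholami and Seferoglu (2025) challenges that view. It averages the head every $\tau$ steps and the representation extractor every $\alpha\tau$ steps. On non-iid SVHN with $\tau=5$, changing α from 1 to 10 raised accuracy from 70% to 81%. On iid data it changed little. Their bounds concern strongly convex losses with one aggregation period, so they do not compare the two schedules. Can removing aggregations of one layer, with everything else fixed, really produce a better global model? If so, what determines α? We answer these questions through three contributions.

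*Contribution I: A Balance Law for Consensus Distance.* We prove an exact identity between the layers' consensus distances and their norms. The layer that accumulates more consensus distance shrinks relative to the other. This enlarges its gradients, and hence its next consensus distance. We show that this feedback destabilizes bounded fixed points in general networks.

*Contribution II: A Phase Transition in the Population Risk.* For linear representations of any width below the input dimension, we follow unmodified FedALS from initialization for infinitely many rounds. The feedback has two opposite outcomes, and α selects between them. One gives an essentially optimal model. The other has a bias that does not vanish with the learning rate.

*Contribution III: Choice of α.* For width one we find the exact threshold. For every width we give a sufficient value of α that does not depend on the heterogeneity.

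**Example 1.** Let the clients' regression vectors have mean $d^{-1/2}(1,\dots,1)$ and covariance $c\,\mathrm{diag}(1,\dots,d)$, with $c$ large. Train a representation of width $m<d$ from a large initial scale. The zero predictor has excess risk $\frac12$. For every $\tau\ge2$ and every small enough η, FedAvg first comes close to the optimum and then leaves it, ending with excess risk near $\frac12(1-m/d)$. FedALS with the same τ, η and initialization, and with α large, ends with excess risk $O(\eta^4)$.

## 2 Related Work

For strongly convex losses, the fixed point of FedAvg is biased by an amount that vanishes with $\eta\tau$ (Charles and Konečný, 2021; Mangold et al., 2025). We show that this fails once the model has two linear layers. Khandelwal et al. (2026) study a related difficulty, the effect of growing sharpness on drift correction.

Layer-wise aggregation periods were analyzed by Lee et al. (2023) as a way to save communication at a small cost in convergence. Benefits of infrequent aggregation of the whole model have been attributed to gradient noise on iid data (Gu et al., 2023) and studied through generalization bounds (Sefidgaran et al., 2024). Our effect needs heterogeneity, needs no noise, and depends on the ratio of two periods. We know of no earlier proof that lengthening only the representation's period removes a constant excess risk.

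The closest analysis is that of Collins et al. (2022), whose model we use. They assume that all clients' regression vectors lie in a subspace that the representation can hold. They also initialize the representation at scale $\eta^{-1/2}$, and prove that FedAvg finds this subspace. We show that FedAvg can reach that scale by itself from an initialization independent of η. We also show that this harms the global model when the clients vary in more directions than the representation can hold, and that differentiated aggregation prevents it.

We use several known ideas. Gradient flow conserves differences of squared layer norms (Arora et al., 2018; Du et al., 2018). Finite steps break this law (Kunin et al., 2021), and gradient noise drives the layers to a stable balance (Ziyin et al., 2024). Client drift acts with the opposite sign. Second-order expansions of local steps appear in Nichol et al. (2018) and Dandi et al. (2022). The limiting motion of the subspace is the flow of Oja (1989).

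## 3 Background and Problem Statement

### 3.1 Preliminaries and Notation

There are $K$ clients, and $\mathbb E_k$ denotes the uniform average over them. A model $\theta=(\phi,h)$ consists of a representation extractor φ and a head $h$. Client $k$ has population risk $\mathcal R_k$, and $\mathcal R=\mathbb E_k\mathcal R_k$. We measure generalization by the excess population risk $\mathcal E=\mathcal R-\min\mathcal R$ of the aggregated model. The non-iidness of the two blocks is
$$V_\phi=\mathbb E_k\|\nabla_\phi\mathcal R_k-\nabla_\phi\mathcal R\|^2,\qquad V_h=\mathbb E_k\|\nabla_h\mathcal R_k-\nabla_h\mathcal R\|^2 .$$
Unmarked matrix norms are operator norms.

### 3.2 Federated Learning

In FedALS, each client takes gradient steps on both blocks with one learning rate η. Heads are averaged after every τ steps, and representations after every $p=\alpha\tau$ steps. A *round* consists of $p$ steps, so all clients agree at its two ends. FedAvg is the case $\alpha=1$. Throughout, $\tau\ge2$ and $\alpha\ge1$ are fixed integers. Client $k$ uses the gradient of $\mathcal R_k$ unless stated otherwise. A superscript $+$ denotes the value one round later.

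### 3.3 Representation Learning

A network has a *rescaling symmetry* with exponent $a>0$ if its output is unchanged by $(\phi,h)\mapsto(c^{-1}\phi,c^ah)$ for all $c>0$. This holds for every bias-free ReLU or linear network, split at any layer.

In the *linear representation model*, φ is a matrix $W\in\mathbb R^{m\times d}$ with $1\le m<d$, the head is $h\in\mathbb R^m$, and the predictor is $\beta=W^\top h$. Client $k$ has inputs with $\mathbb E\,xx^\top=I$ and labels $\beta_k^\top x$ plus independent centered noise of finite variance. Under the squared loss, $\mathcal R_k=\frac12\|\beta-\beta_k\|^2+\text{const}$. Write
$$\bar\beta=\mathbb E_k\beta_k,\quad b=\|\bar\beta\|,\quad \delta_k=\beta_k-\bar\beta,\quad \Sigma=\mathbb E_k\delta_k\delta_k^\top,\quad T=\operatorname{tr}\Sigma .$$
Then $\mathcal E=\frac12\|\beta-\bar\beta\|^2$.

We assume $b>0$ and $\Sigma\succ0$, with extreme eigenvalues $\sigma_-\le\sigma_+$. The head starts at zero. The initial matrix $W_0$ has extreme singular values $0<\omega_-\le\omega_+$ and satisfies $W_0\bar\beta\ne0$, as a Gaussian matrix almost surely does.

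## 4 Generalization under Differentiated Aggregation

We first study one round for general networks, and then many rounds for linear representations.

### 4.1 One-Round Analysis

Let $D_\phi$ be the consensus distance $\mathbb E_k\|\phi_k-\mathbb E_l\phi_l\|^2$ just before φ is averaged. Let $D_h$ be the sum of the corresponding quantities over the α averagings of the head. Let $L_\phi$ and $L_h$ be the sums of squared local step lengths in each block over the round, averaged over clients.

**Theorem 4.1.** *Suppose the network has a rescaling symmetry with exponent $a$, and the losses are differentiable at the iterates. For any learning rate and any mini-batches, the imbalance $\mathcal I=a\|h\|^2-\|\phi\|^2$ satisfies*
$$\mathcal I^+-\mathcal I=(D_\phi-L_\phi)-a\,(D_h-L_h).\tag{1}$$

*Proof:* See Appendix A. □

**Theorem 4.2.** *Suppose the network has a rescaling symmetry. Let $\mathcal K$ be a compact set on which $V_\phi+V_h>0$ and near which every $\mathcal R_k$ is $C^4$. For all sufficiently small η, the Jacobian of the round map at any fixed point in $\mathcal K$ has an eigenvalue of modulus greater than one.*

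*Proof:* See Appendix B. □

**Discussion.** At a minimizer of $\mathcal R$, the right side of (1) equals
$$p\eta^2\big[(\alpha\tau-1)V_\phi-a(\tau-1)V_h\big]+O(\eta^3).$$
Rescaling toward a larger head increases $V_\phi$ and decreases $V_h$, so motion in either direction reinforces itself. A small learning rate only slows this motion. Its direction is what α controls.

### 4.2 $R$-Round Analysis

Define
$$\gamma=\frac{\alpha\tau-1}{\tau-1}\in[\alpha,2\alpha-1],\qquad \varrho(x)=\Big(\frac{x+\sqrt{x^2+4b^2}}{2b}\Big)^2 .$$
The thresholds are
$$\gamma_-=\gamma_+=\varrho(\omega_+^2)\,\frac{\bar\beta^\top\Sigma\bar\beta}{b^2\,T}\qquad\text{if }m=1,$$
$$\gamma_-=\varrho(\omega_-^2)\,\frac{\sigma_-}{T},\qquad \gamma_+=50m\,\varrho(\omega_+^2)\,\frac{\sigma_+}{T}\qquad\text{if }m\ge2 .$$
Let $\mathcal C$ be the set of rank-$m$ orthogonal projectors that commute with
$$M=\bar\beta\bar\beta^\top+(1-1/\tau)\,\Sigma .$$
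Let $\beta^{(r)}$ and $\mathcal E_r$ be the predictor and its excess risk after $r$ rounds.

**Theorem 4.3.** *Consider FedALS in the linear representation model.*

*(a) If $\gamma>\gamma_+$, there is a constant $C$ such that, for all sufficiently small η,*
$$\limsup_{r\to\infty}\mathcal E_r\le C\eta^4 .$$

*(b) If $\gamma<\gamma_-$, then*
$$\lim_{\eta\to0}\ \limsup_{r\to\infty}\ \min_{P\in\mathcal C}\|\beta^{(r)}-P\bar\beta\|=0 .$$
*If in addition $\bar\beta,\Sigma\bar\beta,\dots,\Sigma^m\bar\beta$ are linearly independent, there is $c>0$ such that $\liminf_r\mathcal E_r\ge c$ for all sufficiently small η.*

*Proof:* See Appendix C. □

Since $m<d$, the independence condition holds for almost every $(\bar\beta,\Sigma)$.

**Discussion.** In case (b), the representation grows until $\eta WW^\top\approx I$. One local step then fits a client's own head. During the other $\tau-1$ steps, the representation is trained to serve these personalized heads, which is the source of the term $(1-1/\tau)\Sigma$ in $M$. It therefore spends its capacity on features whose coefficients differ across clients, and these differences cancel when the heads are averaged.

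In case (a), the head grows instead. Local adaptation then takes place in the representation. With a nearly common head, averaging representations amounts to averaging predictors, which gives $\bar\beta$.

If all clients have the same risk, their iterates coincide and α has no effect. This agrees with the iid experiments of Gholami and Seferoglu.

## 5 Choosing the Adaptation Coefficient

For $m=1$, consider the minimizer that gradient flow reaches from the initialization. There $V_\phi=h^2T$, $V_h=W\Sigma W^\top$ and $\|W\|^2/h^2=\varrho(\omega_+^2)$, so the threshold is exactly $V_h/V_\phi$. Case (a) therefore holds when
$$(\alpha\tau-1)V_\phi>(\tau-1)V_h,$$
and case (b) holds under the reverse strict inequality.

To leading order, $V_h/V_\phi$ is the ratio $D_h/D_\phi$ of consensus distances under FedAvg. Gholami and Seferoglu measured larger consensus distances in the final layers and concluded that early layers *can* be aggregated less often. In this model, the same observation says that they *should* be.

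For any width, $\alpha>50m\,\varrho(\omega_+^2)$ implies $\gamma>\gamma_+$ whatever Σ and τ are.

**Corollary 5.1.** *Let $1\le m<d$ and $\epsilon>0$. There are clients with $b=1$, an initialization, and a number $\alpha_0$ with the following property. For every $\tau\ge2$, every $\alpha\ge\alpha_0$ and every sufficiently small η, after any sufficiently large multiple of $\alpha\tau$ local steps,*
$$\mathcal E_{\rm FedAvg}>\tfrac12(1-m/d)-\epsilon,\qquad \mathcal E_{\rm FedALS}<\epsilon .$$
*For each such number of steps, both inequalities also hold for mini-batch training on finite local datasets, with probability tending to one as the dataset and batch sizes grow.*

*Proof:* Take $\bar\beta$ and Σ from Example 1. They are realized by the $2d$ clients $\bar\beta\pm\sqrt{cdj}\,u_j$, where $u_1,\dots,u_d$ is the standard basis. The eigenvalue gaps of $(1-1/\tau)\Sigma$ are at least $c/2$. Hence, uniformly in τ, every $P\in\mathcal C$ is within $O(1/c)$ of a coordinate projector, and $\|P\bar\beta\|^2=m/d+O(1/c)$.

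Choose $c$ large, choose $\omega_-$ so that $\gamma_->1$, and take $\alpha_0>\gamma_+$. Theorem 4.3 gives both inequalities. Over a fixed number of steps, the iterates are continuous functions of the batch averages of $xx^\top$ and $yx$. The law of large numbers gives the last claim. □

The value $\frac12(1-m/d)$ is the expected excess risk of the best head on a uniformly random $m$-dimensional representation.

## 6 Conclusion

Averaging converts consensus distance into an imbalance between layers, and the aggregation periods decide which layer grows. In the linear representation model, this choice separates an essentially optimal global model from one with constant excess risk. The better outcome uses less communication.

The risk separation assumes linear layers, isotropic inputs, $\Sigma\succ0$, no weight decay, and a learning rate that is small given α and τ. It concerns long training, so early stopping also avoids the failure. It does not describe the loss of accuracy observed for very large α at a fixed learning rate. The range $\gamma_-\le\gamma\le\gamma_+$ for $m\ge2$, and the limiting risk for nonlinear networks, remain open.

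## Appendix A: Proof of Theorem 4.1

Differentiating the symmetry at $c=1$ gives $\langle\phi,\nabla_\phi\ell\rangle=a\langle h,\nabla_h\ell\rangle$ for every batch loss ℓ. A local step therefore changes $a\|h_k\|^2-\|\phi_k\|^2$ by exactly $a\|\Delta h_k\|^2-\|\Delta\phi_k\|^2$. Averaging a block lowers the client average of its squared norm by its consensus distance. Summing these changes over the round gives (1). □

We will also use the following form. Let $\bar\Delta_t$ be the mean step of a block at time $t$, and let $\tilde\Delta_{k,t}$ be client $k$'s deviation from it. Expanding squares gives
$$D-L=2\sum_{i<t}\mathbb E_k\langle\tilde\Delta_{k,i},\tilde\Delta_{k,t}\rangle-\sum_t\|\bar\Delta_t\|^2,\tag{2}$$
where the first sum runs over pairs of steps not separated by an averaging of that block.

## Appendix B: Proof of Theorem 4.2

Put $f_k=\mathcal R_k-\mathcal R$. Before step $t\in\{0,\dots,p-1\}$, client $k$ holds
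$$\theta-\eta t\nabla\mathcal R-\eta\big(t\nabla_\phi f_k,\ (t\bmod\tau)\nabla_hf_k\big)+O(\eta^2).$$
Expand $\nabla\mathcal R_k$ at this point, average over $k$, and sum over $t$. Since $\mathbb E_kf_k=0$, the round map is
$$\Psi(\theta)=\theta-p\eta\nabla\tilde{\mathcal R}(\theta)+O(\eta^3),\qquad \tilde{\mathcal R}=\mathcal R-\eta\mathcal G,$$
$$\mathcal G=\tfrac14\big[(p-1)(\|\nabla\mathcal R\|^2+V_\phi)+(\tau-1)V_h\big].$$
The remainder is $O(\eta^3)$ in $C^1$ near $\mathcal K$, because the risks are $C^4$.

Let $\theta\in\mathcal K$ be a fixed point, so that $\nabla\tilde{\mathcal R}(\theta)=O(\eta^2)$. Along the curve $\theta(u)=(e^{-u}\phi,e^{au}h)$, the risk is constant. Gradients in φ scale by $e^u$ and gradients in $h$ scale by $e^{-au}$. Thus $\mathcal G(\theta(u))=e^{2u}G_1+e^{-2au}G_2$, where $G_1,G_2\ge0$ and $G_1+G_2$ is bounded away from zero on $\mathcal K$. It follows that
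$$\theta'(0)^\top\nabla^2\tilde{\mathcal R}\,\theta'(0)=-4\eta(G_1+a^2G_2)-\langle\nabla\tilde{\mathcal R},\theta''(0)\rangle\le-c\eta .$$

As $\theta'(0)$ is bounded, the symmetric matrix $I-p\eta\nabla^2\tilde{\mathcal R}$ has an eigenvalue at least $1+c'\eta^2$. The Jacobian of Ψ differs from this matrix by $O(\eta^3)$. By the Bauer–Fike theorem and continuity of eigenvalues, it has an eigenvalue within $O(\eta^3)$ of that one. □

## Appendix C: Proof of Theorem 4.3

We first derive one-round estimates that remain valid up to scale $\eta^{-1/2}$. We then show in which direction the iterates escape, and treat the two outcomes.

Constants may depend on the instance, τ and α, but not on η or the round. At the start of a round, put
$$Q=hh^\top-WW^\top,\quad s=\eta\|h\|^2,\quad N=\eta W^\top W,\quad \bar e=\bar\beta-\beta .$$
Let $\lambda_1$ and $\lambda_m$ be the largest and smallest eigenvalues of $Q$. At most one eigenvalue of $Q$ is positive. Let $P$ project onto the row space of $W$. For a unit vector $v\in\mathbb R^m$, put
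$$h_v=v^\top h,\qquad w_v=W^\top v,\qquad z_v^2=h_v^2+\|w_v\|^2 .$$
A state is *admissible* if $\|\beta\|\le b+1$, $s\le2$ and $\|N\|\le2$. We write $(x)_+=\max(x,0)$.

### C.1 One-Round Estimates

**Lemma C.1.** *We have*
$$0\le\|h\|^2-(\lambda_1)_+\le\|\beta\|,\qquad 0\le\|W\|^2-(-\lambda_m)_+\le\|\beta\| .$$
*If $Qv=\lambda v$ with $\|v\|=1$, then*
$$h_v^2-\|w_v\|^2=\lambda,\qquad |h_v|\,\|w_v\|\le\|\beta\|,\qquad Nw_v=-\eta\lambda w_v+\eta h_v\beta .$$

*Proof.* The lower bounds follow from $-WW^\top\preceq Q\preceq hh^\top$. The upper bound for $h$ follows from $\|h\|^4-\|\beta\|^2=h^\top Qh\le\lambda_1\|h\|^2$. For a top left singular vector $v$ of $W$, we have $\|W\|^2\le h_v^2-\lambda_m$ and $|h_v|\|W\|\le\|\beta\|$. Hence $\|W\|^4-\|\beta\|^2\le-\lambda_m\|W\|^2$, which gives the upper bound for $W$.

Multiplying $Qv=\lambda v$ by $v^\top$ and by $\eta W^\top$ gives the two identities. Multiplying it by $h^\top$ gives $(\|h\|^2-\lambda)h_v=\beta^\top w_v$. Since $\|h\|^2-\lambda\ge\|w_v\|^2$, the inequality follows. □

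Write $i\sim t$ if $\lfloor i/\tau\rfloor=\lfloor t/\tau\rfloor$. For $0\le t<p$, define polynomials in $(s,\nu)$ by
$$E_t=1-s\sum_{i<t}E_i-\nu\sum_{i<t,\ i\sim t}E_i .$$
Summing over pairs of steps in one round, put
$$A=\sum_{i<t}E_iE_t,\qquad H=\sum_{i<t,\ i\sim t}E_iE_t .$$
Let $e_{k,t}=\beta_k-W_{k,t}^\top h_{k,t}$ be client $k$'s residual before step $t$, and put $\bar e_t=(I-sI-N)^t\bar e$.

**Lemma C.2.** *From an admissible state, with $E_t=E_t(s,N)$,*
$$e_{k,t}=\bar e_t+E_t\delta_k+O(\eta^2),\qquad \bar e^{\,+}=\bar e_p+O(\eta^2),\qquad N^+=N+O(\eta^2).\tag{3}$$
*For every unit vector $v$,*
$$\begin{aligned}\frac{v^\top(Q^+-Q)v}{\eta^2}={}&2h_v^2\operatorname{tr}(A(s,N)\Sigma)-2\sum_{i<t,\ i\sim t}w_v^\top E_i\Sigma E_tw_v\\&+\sum_t\big[(w_v^\top\bar e_t)^2-h_v^2\|\bar e_t\|^2\big]+O(\eta z_v^2).\end{aligned}\tag{4}$$

*Proof.* A local step adds $\eta W_{k,t}e_{k,t}$ to the head and $\eta h_{k,t}e_{k,t}^\top$ to the representation. Let
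$$\zeta_{k,t}=\sum_{i<t}e_{k,i},\qquad \xi_{k,t}=\sum_{i<t,\ i\sim t}e_{k,i}+\sum_{i<t,\ i\not\sim t}\mathbb E_le_{l,i}.$$
We claim by induction on $t$ that the residuals are $O(1)$ and
$$\begin{aligned}h_{k,t}&=(1+O(\eta^2))\,h+\eta W(\xi_{k,t}+O(\eta^2)),\\ W_{k,t}&=W(I+O(\eta^2))+\eta h(\zeta_{k,t}+O(\eta^2))^\top .\end{aligned}\tag{5}$$
Here the factor multiplying $h$ in the first line is a scalar. Local steps with bounded residuals preserve this form, and so does averaging. Multiplying the two lines and using admissibility gives
$$e_{k,t}=\bar e+\delta_k-s\zeta_{k,t}-N\xi_{k,t}+O(\eta^2).$$
This is $O(1)$, which closes the induction.

The client average of the last equation is the recursion for $\bar e_t$, and the deviation from the average is the recursion for $E_t\delta_k$. After the final averaging, (5) holds with $\xi=\zeta=\sum_{i<p}\mathbb E_ke_{k,i}$. This gives the remaining claims in (3).

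The pair $(v^\top h_{k,t},W_{k,t}^\top v)$ satisfies $h_v\Delta h_v=\langle w_v,\Delta w_v\rangle$ at every step. Hence (1) and (2) apply to it with $a=1$. By (5), its increments are $\eta w_v^\top e_{k,t}$ and $\eta h_ve_{k,t}$, up to $O(\eta^2z_v)$. Substituting (3) gives (4). □

**Lemma C.3.** *Let λ be $\lambda_1$ or $\lambda_m$ at an admissible state. Then $\lambda^+-\lambda=O(\eta^2(1+|\lambda|))$. Moreover, for some $\sigma\in[\sigma_-,\sigma_+]$,*
$$\frac{\log(\lambda^+/\lambda)}{2\eta^2}=\begin{cases}\operatorname{tr}(A(s,N)\Sigma)+O(\|\bar e\|^2+\lambda^{-2}+\eta),&\lambda\ge1,\\ \sigma H(s,\eta|\lambda|)+O(\|P\bar e\|^2+\lambda^{-2}+\eta),&\lambda\le-1.\end{cases}$$

*Proof.* By the variational principle, $\lambda^+-\lambda$ lies between two values of $v^\top(Q^+-Q)v$. One is attained at an eigenvector of $Q$ for λ, and the other at an eigenvector of $Q^+$ for $\lambda^+$.

Apply Lemma C.1 at the corresponding state. Between the two states, $h_v$ and $w_v$ change by $O(\eta z_v)$, and $N$ changes by $O(\eta^2)$. For both vectors we obtain $z_v^2=O(1+|\lambda|+|\lambda^+|)$. With (4), this proves the first claim.

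Now let $|\lambda|\ge1$. The same lemma shows that, up to errors $|\lambda|\,O(\lambda^{-2}+\eta)$, the pair $(h_v^2,\|w_v\|^2)$ is $(\lambda,0)$ when $\lambda>0$ and $(0,|\lambda|)$ when $\lambda<0$. It also gives
$$E_t(s,N)w_v=E_t(s,-\eta\lambda)w_v+O(\eta z_v).$$
Finally, $|w_v^\top\bar e_t|=O(\|w_v\|\|P\bar e\|)$, because $Pw_v=w_v$ and $P$ commutes with $N$. Substitute these estimates in (4). □

### C.2 Direction of Escape

**Lemma C.4.** *Fix $\Lambda,\varepsilon>0$. For small η, there is a round at which $\bar e=O(\eta)$, $Q=O(1)$, and the following holds.*

- *If $\gamma>\gamma_+$, then $\lambda_1\ge\Lambda$ and $-\lambda_m\le\varepsilon\lambda_1$.*
- *If $\gamma<\gamma_-$, then $\lambda_1\le-\Lambda$.*

*The implied constants may depend on Λ and ε.*

*Proof.* **Fitting.** On bounded sets, a round is an Euler step of length $p\eta$ for the gradient flow of $\mathcal R$, up to $O(\eta^2)$. This flow conserves $Q=-W_0W_0^\top$ and satisfies $\dot\beta=(\|h\|^2I+W^\top W)\bar e$.

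Since $W_0\bar\beta\ne0$, the norm $\|\bar e\|$ immediately drops below $b$, and it never increases. The parameters are bounded by Lemma C.1, so $\|h\|\ge\|\beta\|/\|W\|$ is then bounded away from zero. Thus $\bar e\to0$ along the flow, and the algorithm reaches $\|\bar e\|\le\frac12\min(b,1)$ in $O(1/\eta)$ rounds.

Consider the next $U/\eta^2$ rounds, for any fixed $U$. While this bound on $\bar e$ holds, (4) and Lemma C.1 give $\|Q^+-Q\|=O(\eta^2(1+\|Q\|))$. The parameters therefore stay bounded, and $s\ge c\eta$. By (3),
$$\|\bar e^{\,+}\|\le(1-c\eta)\|\bar e\|+O(\eta^2).$$
So the bound persists, and $\bar e=O(\eta)$ after $O(\eta^{-1}\log(1/\eta))$ more rounds. At that moment $Q=-W_0W_0^\top+o(1)$.

From then on, we let each round last $\Delta u=p(\tau-1)\eta^2$ units of *slow time*. Since $2A(0,0)=p(p-1)$ and $2H(0,0)=p(\tau-1)$, equation (4) becomes
$$Q^+-Q=\Delta u\,\big(\gamma T\,hh^\top-W\Sigma W^\top+O(\eta)\big)\tag{6}$$
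on every bounded interval of slow time. It remains to reach the stated conditions in bounded slow time.

We use two facts about ϱ. It is increasing on $\mathbb R$. Also, if $y>0$ solves $y(y+x)=b^2$, then $(y+x)/y=\varrho(x)$.

**Width one.** Here $W^\top h=\bar\beta+O(\eta)$, so $\|W\|^2/h^2=\varrho(-Q)+O(\eta)$. Equation (6) reads
$$Q^+-Q=\Delta u\,\|W\|^2\Big(\frac{\gamma T}{\varrho(-Q)}-\frac{\bar\beta^\top\Sigma\bar\beta}{b^2}+O(\eta)\Big).$$
The main term in parentheses is increasing in $Q$ and initially has the sign of $\gamma-\gamma_+$. Also, $\|W\|$ is bounded away from zero while $Q$ is bounded. So $Q$ moves in the required direction at a speed bounded below, until it passes Λ or $-\Lambda$.

**Width $m\ge2$ and $\gamma<\gamma_-$.** Put $x=-\lambda_1$, which starts at $\omega_-^2+o(1)$. While $x>0$, we have
$$\|\beta\|^2\ge\|h\|^2(\|h\|^2+x),\qquad \|w_v\|^2\ge h_v^2+x$$
for every unit $v$. Hence $\|w_v\|^2\ge(\varrho(x)-O(\eta))h_v^2$, and (6) gives
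$$v^\top(Q^+-Q)v\le\Delta u\,\|w_v\|^2\big(\gamma T/\varrho(x)-\sigma_-+O(\eta)\big).$$
The bracket starts below a negative constant and stays there as $x$ grows. Thus $x$ increases at a speed bounded below.

**Width $m\ge2$ and $\gamma>\gamma_+$.** Put $y=(-\lambda_m)_++b$. Its initial value is $y_0+o(1)$, where
$$y_0=\omega_+^2+b\le\tfrac32\,b\sqrt{\varrho(\omega_+^2)} .$$
By Lemma C.1, $\|W\|^2\le y+O(\eta)$. So (6) gives
$$\frac{y^+-y}{\Delta u}\le\sigma_+y+O(\eta),\qquad \frac{\operatorname{tr}(Q^+-Q)}{\Delta u}\ge\gamma T\|h\|^2-m\sigma_+y-O(\eta).$$
For slow time $1/\sigma_+$, we therefore have $y\le(e+o(1))y_0<3y_0$ and $\|h\|^2\ge b^2/(3y_0)$. At the end of this interval,
$$\operatorname{tr}Q\ge-my_0+\frac{50m\,\varrho(\omega_+^2)\,b^2}{3y_0}-3my_0>3y_0>y .$$
From then on we use $\|h\|^2\ge\operatorname{tr}Q$. While $\operatorname{tr}Q\ge y$, the quantity $\log\operatorname{tr}Q$ grows at rate at least $48\sigma_+$, and $\log y$ grows at rate at most $2\sigma_+$. Both $\operatorname{tr}Q$ and $\operatorname{tr}Q/y$ thus exceed any given constant in bounded slow time. Since $\lambda_1\ge\operatorname{tr}Q$, the claim follows. □

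### C.3 Proof of Part (a)

We construct a region that the iterates cannot leave. Write $F=\operatorname{tr}(A(s,N)\Sigma)$.

**Lemma C.5.** *For small $\varepsilon>0$, put $s_1=1-(1-\frac{\sigma_-}{2T})\varepsilon$. Let $s\in[0,1+\varepsilon]$ and $\sigma\in[\sigma_-,\sigma_+]$. Let $N\succeq0$ have rank at most $m$ and norm $\nu\le\varepsilon\min(s,s_1)$. Then:*

1. *$F>0$ if $s\le\frac12$.*
2. *$F<0$ if $s=1+\varepsilon$.*
3. *$\sigma H(s,\nu)<F$ if $\nu=\varepsilon s$.*
4. *$H(s,\nu)<0$ if $\nu=\varepsilon s_1$.*

*Proof.* Put $q=1-s$, and write $O_2$ for $O(q^2+\nu^2)$. At $(s,\nu)=(1,0)$ we have $E_0=1$ and $E_t=0$ for $t\ge1$. Hence
$$H=\sum_{1\le t<\tau}E_t+O_2,\qquad A=\sum_{1\le t<p}E_t+O_2 .$$
For $t<\tau$ we have $E_t=(q-\nu)^t$, so $H=q-\nu+O_2$. If $\alpha=1$, then $A=H$. If $\alpha\ge2$, the recursion at $t=p-1$ gives
$$\sum_{t<p}E_t=1+q\sum_{t<p-1}E_t+O_2,$$
so $A=q+O_2$. Since $m<d$, we also have $\operatorname{tr}(N\Sigma)\le\nu(T-\sigma_-)$. In both cases,
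$$qT-\nu(T-\sigma_-)-O_2\le F\le qT+O_2 .$$
This proves item 2. In item 4 we have $s\ge s_1$, so $H\le-\varepsilon\sigma_-/(2T)+O(\varepsilon^2)<0$.

In item 3 we have $s\le s_1$, so $q\ge(1-\frac{\sigma_-}{2T})\nu$. Using $\sigma_-\le T-\sigma\le T$, we get
$$F-\sigma H\ge(q-\nu)(T-\sigma)+\nu\sigma_--O_2\ge\tfrac12\sigma_-\max(q,\nu)-O_2 .$$
This is positive when $q\le q_0$, for a small constant $q_0<\frac12$ independent of ε.

For $q\in[q_0,1]$ and $N=0$, we have $E_t=q^t$, so $A\ge H>0$. Since $\sigma<T$, items 1 and 3 hold on this range by continuity once ε is small. □

Fix such an $\varepsilon<\frac15$. Put $\hat s=\eta\lambda_1$ and $\hat\nu=\eta(-\lambda_m)_+$, and consider the region
$$\lambda_1\ge\Lambda,\qquad \hat s\le1+\varepsilon,\qquad \hat\nu\le\varepsilon\hat s,\qquad \hat\nu\le\varepsilon s_1 .\tag{7}$$
By Lemma C.4, the iterates enter it with $\bar e=O(\eta)$. We show by induction that they remain there with $\bar e=O(\eta)$.

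In this region, Lemma C.1 gives $s=\hat s+O(\eta)$ and $\|N\|=\hat\nu+O(\eta)$. The state is admissible, and (3) gives
$$\|\bar e^{\,+}\|\le\big(1-\min(s,\tfrac12)\big)\|\bar e\|+O(\eta^2).\tag{8}$$
Since $s\ge\eta\Lambda$, the bound $\bar e=O(\eta)$ persists.

The inequalities of Lemma C.5 are strict on compact sets, so they hold with a fixed margin near those sets. Near each of the four boundaries in (7), the eigenvalues involved have modulus at least $\varepsilon\Lambda/2$. For Λ large and η small, the errors in Lemma C.3 are therefore below the margin. Items 1–4 then show, in order, that:

- $\lambda_1$ increases near the first boundary;
- $\hat s$ decreases near the second;
- $\hat\nu/\hat s$ decreases near the third;
- $\hat\nu$ decreases near the fourth.

By the first claim of Lemma C.3, a round cannot cross a boundary from a fixed relative distance. So (7) holds forever.

By item 1, $\hat s$ grows geometrically while $\hat s\le0.4$. Hence eventually $s\ge\frac13$ at all times. Now (8) gives $\limsup_r\|\bar e\|=O(\eta^2)$, which proves (a). □

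### C.4 Proof of Part (b)

Fix a small $\delta>0$. We choose Λ large given δ, and then η small. The constants in the $O(\cdot)$ terms below do not depend on δ or Λ.

**The representation reaches scale $\eta^{-1/2}$.** Put $x=-\lambda_1$ and $\hat\nu=-\eta\lambda_m$, and consider the region
$$x\ge\Lambda,\qquad \hat\nu\le1+\delta,\qquad \|P\bar e\|\le1/x .\tag{9}$$
The iterates enter it by Lemma C.4. Inside it, $\beta=P\bar\beta-P\bar e$ has norm at most $b+1$, and $WW^\top\succeq xI$. Hence $\|h\|^2=O(1/x)$ and $s=O(\eta)$. The state is admissible, and $\eta x\le2$.

We first check the third condition. For every unit $v$ we have $|h_v|=O(\|w_v\|/x)$, so (5) gives $\|w_v^+-w_v\|=O(\eta/x)\|w_v\|$. Thus $\|P^+-P\|=O(\eta/x)$. On the row space, the eigenvalues of $sI+N$ lie in $[\eta x,\frac32]$. By (3),
$$\|P^+\bar e^{\,+}\|\le\frac{1-\eta x/4+O(\eta)}{x}.$$
Since $x^+=x(1+O(\eta^2))$, this is at most $1/x^+$ when Λ is large.

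For the first two conditions, note that
$$H(0,\nu)=\alpha\sum_{0\le i<t<\tau}(1-\nu)^{i+t}.$$
This is positive on $[0,1)$ and equals $\alpha(1-\nu)+O((1-\nu)^2)$ near one. The errors in Lemma C.3 are $O(\Lambda^{-2}+\eta)$. So $x$ grows geometrically while $\eta x\le1-\delta$, and $\hat\nu$ decreases while $\hat\nu\ge1+\delta/2$.

Therefore (9) holds forever, and from some round on,
$$\eta WW^\top=I+O(\delta),\qquad s=O(\eta^2),\qquad \beta=P\bar\beta+O(\eta).\tag{10}$$

**The row space follows Oja's flow.** Under (10), $\|W\|=O(\eta^{-1/2})$ and
$$WE_i(s,N)=E_i(s,\eta WW^\top)W=\big(\mathbf 1\{\tau\mid i\}I+O(\delta)\big)W .$$
Also, $h=(WW^\top)^{-1}W\beta$. Equations (3) and (5) now give
$$h_{k,t}=\eta W\big(\bar\beta+\mathbf 1\{\tau\nmid t\}\,\delta_k\big)+O(\delta\eta^{1/2}),$$
$$(I-P)e_{k,t}=(I-P)(\bar\beta+\delta_k)+O(\eta^2).$$
Since $W^+-W=\eta\sum_t\mathbb E_kh_{k,t}e_{k,t}^\top$, we obtain $W^+-W=O(\eta^{3/2})$ and
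$$(W^+-W)(I-P)=p\eta^2\,WM(I-P)+O(\delta\eta^{3/2}).$$

The pseudoinverse $W^\dagger$ has norm $O(\eta^{1/2})$. The first-order change of $P$ is $X+X^\top$, where $X=W^\dagger(W^+-W)(I-P)$, and the remainder is $O(\eta^4)$. For $J(P)=\operatorname{tr}(PM)$, it follows that
$$P^+-P=O(\eta^2),\qquad J(P^+)-J(P)=2p\eta^2\big(\|PM(I-P)\|_F^2+O(\delta)\big).\tag{11}$$

**Convergence.** The term $PM(I-P)$ vanishes exactly on $\mathcal C$. On $\mathcal C$, the function $J$ takes finitely many values, each a sum of $m$ eigenvalues of $M$.

Fix $\epsilon_0>0$. By (11), there are $c,j>0$ depending on $\epsilon_0$ with the following property for small δ. Whenever $P$ is at distance at least $\epsilon_0$ from $\mathcal C$, the next $\lfloor c/\eta^2\rfloor$ rounds stay at distance at least $\epsilon_0/2$ and raise $J$ by at least $j$.

Cover $J(\mathcal C)$ by open intervals of total length $j/2$, and call all other levels *regular*. The projectors at regular levels form a compact set disjoint from $\mathcal C$. So for small δ and η, equation (11) shows that $J$ never crosses a regular level downward.

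Each rise by $j$ crosses a set of regular levels of measure at least $j/2$. Since $J$ is bounded, there are only finitely many disjoint rises. Hence $P$ eventually stays within $\epsilon_0$ of $\mathcal C$. Together with (10), this proves the limit in (b).

Finally, suppose $P\in\mathcal C$ and $P\bar\beta=\bar\beta$. The range of $P$ is invariant under $M$ and contains $\bar\beta$, so it is invariant under Σ. It then contains $\bar\beta,\Sigma\bar\beta,\dots,\Sigma^m\bar\beta$, which is impossible if these $m+1$ vectors are independent. By compactness, $\min_{P\in\mathcal C}\|\bar\beta-P\bar\beta\|>0$. This gives the lower bound on the excess risk. □
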